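\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{alemma}{Lemma}
\renewcommand{\thealemma}{A.\arabic{alemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ga}{\mathcal{G}_a}
\newcommand{\Go}{\mathcal{G}_o}
\newcommand{\Zz}{\boldsymbol{Z}}
\newcommand{\Yy}{\boldsymbol{Y}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\hb}{\hat\beta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Oscillations and universal dynamics in multi-topic belief formation over signed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

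\begin{abstract}
We study the multi-topic belief model of Bizyaeva, Franci and Leonard away from its first bifurcation. When the communication graph and the belief system graph each contain a cycle, we prove that some choice of parameters and increasing saturations yields a stable limit cycle if and only if one of the graphs contains a negative cycle. In particular, undirected graphs can sustain oscillations. We then fix the saturations and the gains, with both social gains positive. If an agent's same-topic and inter-topic responses to its neighbors are not proportional, then every undirected belief system with an edge is universal: for a suitable attention level and a suitable undirected, unweighted communication graph, the beliefs reproduce any given flow on a closed manifold. The flow appears on a locally attracting invariant manifold, up to a change of time scale and an arbitrarily small $C^1$ error. We also determine exactly which of these saturations and gains guarantee convergence on all undirected graphs when communication edges may be weighted.
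\end{abstract}

\section{Introduction}

Whether a group settles on its beliefs or keeps revising them depends on who influences whom and on how the topics are related. Conditions on these two networks that exclude or permit persistent motion help to explain cycles of opinion in social systems. They also tell the designer of a multi-agent system which architectures can be trusted to reach a decision.

Bizyaeva, Franci and Leonard \cite{BFLosc,BFLmulti} took up this question for a multi-topic version of their nonlinear opinion dynamics \cite{BFLtac}. They gave conditions under which the neutral state loses stability in a Hopf bifurcation. They also showed that this cannot happen if both graphs are undirected, or if both adjacency matrices are eventually positive up to switching \cite[Sec.~V]{BFLosc}. These results concern the first bifurcation. They leave open which graphs exclude oscillations once the agents hold strong beliefs.

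Two classical principles bear on the global question. The first is that sustained oscillation requires negative feedback \cite{Thomas,AHS}. Its converse holds when the vector field may be chosen freely given its sign pattern \cite{Sontag}. It can fail for identical agents on an unweighted graph because of the second principle: saturating networks with symmetric connections have an energy function \cite{CG,Hopfield}. Thus single-topic beliefs never oscillate on an undirected graph, however frustrated it is. We show that the second principle breaks down for interdependent topics.

We make three contributions. 1)~For any two unweighted graphs, directed or not, that each contain a cycle, a negative cycle in one of them is necessary and sufficient for a stable limit cycle to exist for some parameters and saturations. 2)~For fixed saturations and gains with non-proportional responses, which include those simulated in \cite{BFLosc}, undirected, unweighted, eventually positive communication graphs approximately realize every flow on a closed manifold. For certain belief systems all communication edges can be positive. 3)~For positive social gains, we find the exact condition for convergence on all undirected graphs with weighted communication.

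The second result uses the method of realizing vector fields on invariant manifolds, which goes back to Pol\'a\v{c}ik \cite{Polacik} and was applied to neural and gene networks in \cite{Vak,VR}. Those network constructions use nonsymmetric weights and individual thresholds. In related work, chaos is obtained from stable units by designing a diffusive coupling \cite{NPQT}. Here the agents are identical and unbiased, their update rule is given, and every edge is reciprocal.

Section~\ref{sec:prelim} collects background and Section~\ref{sec:model} recalls the model. Section~\ref{sec:graphs} classifies pairs of graphs. Section~\ref{sec:undirected} treats undirected graphs with fixed saturations, and Section~\ref{sec:ex} gives examples. Universality is proved in the Appendix.

\section{Mathematical preliminaries}\label{sec:prelim}

\subsection{Notation}

Scalar functions act entrywise on vectors, and $\ee_j$ is the $j$th coordinate vector. For a matrix $A$, $|A|$ is its entrywise absolute value, $\|A\|$ its Euclidean operator norm, and $\rho(A)$ its spectral radius. Its \emph{leading} eigenvalues are those of largest real part. It is \emph{eventually positive} if all its sufficiently high powers have positive entries. By the spectral theorem, a symmetric matrix is eventually positive if it has a simple positive eigenvalue that exceeds all others in modulus and has a positive eigenvector.

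\subsection{Signed graphs}

Graphs are finite and have no self-loops. A graph with adjacency matrix $A$ has an edge $k\to i$ when $A_{ik}\ne0$. It is \emph{unweighted} if $A_{ik}\in\{0,\pm1\}$ and \emph{undirected} if $A=A^T$. Walks, paths and cycles follow edge directions, and paths and cycles do not repeat nodes. The \emph{weight} of a walk is the product of the matrix entries along it, and its \emph{sign} is the sign of its weight. An undirected edge is a positive cycle of length two. If $\rho(|A|)<1$, the walks from $k$ to $i$ have total weight $[(I-A)^{-1}]_{ik}$.

\emph{Switching} is conjugation of $A$ by a diagonal matrix with entries $\pm1$. A strongly connected or undirected graph has no negative cycle exactly when it can be switched to a nonnegative one. It is then \emph{structurally balanced}.

\subsection{Invariant manifolds}

A \emph{stable limit cycle} is a nonconstant, orbitally asymptotically stable periodic orbit. Let $\Sigma$ be a closed $C^1$ manifold (compact, without boundary) that is invariant under the flow $\varphi_t$ of a vector field $F$. It is \emph{normally attracting} with rates $0\le\nu<\lambda$ if, uniformly for $t\ge0$, $D\varphi_{-t}$ is $O(e^{\nu t})$ on its tangent bundle and $D\varphi_t$ is $O(e^{-\lambda t})$ on its normal bundle.

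\begin{proposition}[{\cite{Fen71,HPS}}]\label{prop:persist}
A normally attracting manifold is asymptotically stable. Every vector field sufficiently $C^1$-close to $F$ near $\Sigma$ has a $C^1$-close normally attracting manifold, with rates arbitrarily close to $\nu,\lambda$.
\end{proposition}

Let $X$ be a smooth vector field on a closed manifold $\mathcal M$, and let $\mathcal U$ be a $C^1$-open neighborhood of $X$. We say that $F$ \emph{realizes} $(X,\mathcal U)$ if there are
\begin{itemize}
\item a normally attracting manifold $\Sigma$ of $F$,
\item a smooth map $\pi$ from a neighborhood of $\Sigma$ to $\mathcal M$ that restricts to a diffeomorphism $\Sigma\to\mathcal M$, and
\item a constant $T>0$ with $T\,\pi_*(F|_\Sigma)\in\mathcal U$.
\end{itemize}
By Proposition~\ref{prop:persist}, this is a $C^1$-open condition on $F$. We need two further results.

\begin{proposition}[{\cite{Fen79}}]\label{prop:slow}
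Consider a smooth system $\dot\chi=\eps F_1(\chi,y)$, $\dot y=F_2(\chi,y,\eps)$. Suppose that $F_2(\chi,y_0(\chi),0)=0$, with $y_0$ smooth and $D_yF_2$ Hurwitz there, for $\chi$ in a closed ball. For small $\eps>0$ there is a locally invariant graph $y=y_\eps(\chi)$ whose normal directions contract at a rate independent of $\eps$, and $y_\eps\to y_0$ in $C^1$.
\end{proposition}

\begin{proposition}[{\cite[Thm.~3]{Hornik}}]\label{prop:approx}
If $\varsigma:\R\to\R$ is smooth, bounded and nonconstant, then linear combinations of the functions $\varsigma(\mathbf a^T\chi+\vartheta)$ approximate every smooth function on $\R^n$ in the $C^1$ norm on compact sets.
\end{proposition}

\section{Belief formation model}\label{sec:model}

There are $N_a$ agents and $N_o$ topics. Agent $i$ holds beliefs $\Zz_i=(z_{i1},\dots,z_{iN_o})$, and $\Zz=(\Zz_1,\dots,\Zz_{N_a})$. The \emph{communication graph} $\Ga$ has adjacency matrix $A_a$, and the \emph{belief system graph} $\Go$ has adjacency matrix $A_o$. Both are unweighted, except where we explicitly allow weights on $\Ga$. With $\Yy_i=\sum_k(A_a)_{ik}\Zz_k$, the dynamics are
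\begin{multline}\label{eq:model}
\dot\Zz_i=-d\,\Zz_i+u\big(S_1(\alpha\Zz_i+\gamma\Yy_i)\\
+A_o\,S_2(\beta\Zz_i+\delta\Yy_i)\big).
\end{multline}
Here $d>0$ is the resistance and $u>0$ the attention. The gains $\alpha,\beta\ge0$ weigh an agent's own beliefs, and the \emph{social gains} $\gamma,\delta\ge0$ weigh those of its neighbors.

The functions $S_1,S_2$ are \emph{saturations}. By this we mean smooth, bounded, odd functions with
\[
S'>0,\quad S'(0)=1,\quad S'''(0)\ne0,\quad \lim_{s\to\infty}sS'(s)=0 .
\]
They satisfy the hypotheses of \cite{BFLosc}, and $\tanh$ is an example. Because $S_2$ is odd and $\Go$ is unweighted, \eqref{eq:model} is exactly the model of \cite{BFLosc}. All its forward trajectories are bounded.

\section{Graph pairs that support oscillations}\label{sec:graphs}

We say that $(\Ga,\Go)$ \emph{supports oscillations} if \eqref{eq:model} has a stable limit cycle for some positive $d,u,\alpha,\beta,\gamma,\delta$ and some saturations. A negative cycle in one graph may be masked by chords, or by the same cycle traversed backwards. We use the other graph to separate it from these competing loops. The first step is to cut it in the right places.

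\begin{lemma}[Cutting a negative cycle]\label{lem:cut}
Let $C$ be a shortest negative cycle of an unweighted graph with adjacency matrix $A$. Then $C$ can be cut at two nodes into two paths, each of which, written $P=(v_0,\dots,v_n)$, has the following property. There is a vector $\mathbf c$, positive on $v_0,\dots,v_{n-1}$ and zero elsewhere, such that $\Lambda=A\diag(\mathbf c)$ satisfies $\rho(|\Lambda|)<1$ and both of these numbers have the sign of $P$:
\begin{itemize}
\item the total $\Lambda$-weight $t(P)$ of the walks from $v_0$ to $v_n$;
\item the total $\Lambda$-weight $t^\circ(P)$ of those that never return to $v_0$.
\end{itemize}
\end{lemma}

\begin{proof}
A \emph{chord} is an edge $x\to y$ between nodes of $C$ that is not an edge of $C$. Its \emph{arc} is the path from $x$ to $y$ along $C$. Replacing the arc by the chord shortens $C$, so the chord and its arc have opposite signs. Hence two chords cannot have edge-disjoint arcs, since using both would give a shorter negative cycle.

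Cut $C$ at the ends of a chord with a shortest arc, or at the ends of any edge if there is no chord. Each of the two paths then has no edge $v_i\to v_k$ with $k>i+1$, except possibly $v_0\to v_n$.

Fix one path and switch so that its edges are positive. If $n=1$, any $c_{v_0}>0$ works. Let $n\ge2$, and let $W$ be the adjacency matrix on $v_1,\dots,v_{n-1}$. Its backward edges close cycles shorter than $C$, so $W$ is nonnegative. Put $c_{v_0}=c_0$ and $c_{v_i}=c$ for $0<i<n$, where $c\rho(W)<1$. Then
\[
t^\circ(P)=c_0\Big(A_{v_nv_0}+c\,[(I-cW)^{-1}]_{v_{n-1}v_1}\Big).
\]
The second term can be made arbitrarily large. If $\rho(W)=0$, it is at least $c^{n-1}$. Otherwise, the sum of the entries of $(I-cW)^{-1}$ diverges as $c\uparrow1/\rho(W)$. Every walk in $W$ extends along $P$ to a walk from $v_1$ to $v_{n-1}$, so the displayed entry diverges too. Fix $c$ with $t^\circ(P)>0$. For small $c_0$ we have $\rho(|\Lambda|)<1$ and $t(P)=t^\circ(P)/(1-O(c_0))>0$.
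\end{proof}

Let $\bA=A_a\otimes I$ and $\bB=I\otimes A_o$. These matrices are indexed by agent--topic pairs, which we also call nodes. Given a node $v$, a prime denotes deletion of row and column $v$. The subscripts $v\bullet$ and $\bullet v$ denote row and column $v$ without the diagonal entry.

\begin{lemma}[Negative return]\label{lem:return}
Suppose that $\Ga$ and $\Go$ each contain a cycle, and that one of them contains a negative cycle. Then there are a node $v$ and positive vectors $\mathbf h,\mathbf k$ such that $\Lambda=\bA\diag(\mathbf h)+\bB\diag(\mathbf k)$ satisfies
\begin{equation}\label{eq:return}
\rho(|\Lambda'|)<1,\qquad k_v\,\Lambda_{v\bullet}(I-\Lambda')^{-1}\bB_{\bullet v}<0 .
\end{equation}
\end{lemma}

\begin{proof}
The conditions are open, so nonnegative $\mathbf h,\mathbf k$ suffice. Call $h_w$ the $\Ga$-factor and $k_w$ the $\Go$-factor of node $w$. Factors not specified below are zero. The second quantity in \eqref{eq:return} is the total weight of the walks that leave $v$ along a $\Go$-edge and stop on first returning to $v$.

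Choose a shortest cycle in each graph. These cycles have no chords. If the one in $\Go$ is negative, give $\Go$-factor $1$ to its nodes within a single agent, and let $v$ be one of them. Then $|\Lambda'|$ is nilpotent and the return weight is $-1$.

Otherwise we can name the graphs $\mathcal G,\mathcal H$ so that $\mathcal G$ has a negative cycle and $\mathcal H$ has a positive chordless cycle $1\to2\to\dots\to r\to1$. Indeed, take $\mathcal G=\Ga$ if $\Ga$ has a negative cycle, and $\mathcal G=\Go$ if it does not. Lemma~\ref{lem:cut} gives paths $P_1$ from $x$ to $y$ and $P_2$ from $y$ to $x$ in $\mathcal G$, of opposite signs.

Write nodes as $(w,i)$, with $w$ in $\mathcal G$ and $i$ in $\mathcal H$. For $i=1,2$, use the vector $\mathbf c$ of $P_i$ as the $\mathcal G$-factors on $P_i\times\{i\}$. Give $\mathcal H$-factor $K>0$ to $(y,1)$, and $\mathcal H$-factor $1$ to $(x,2),\dots,(x,r)$. A cycle of nonzero weight that uses an $\mathcal H$-edge must follow the route
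\[
(x,1)\leadsto(y,1)\to(y,2)\leadsto(x,2)\to\dots\to(x,1),
\]
where each $\leadsto$ stays within one set $P_i\times\{i\}$. If $v$ is $(x,1)$ or $(y,1)$, every cycle of $\Lambda'$ therefore lies within one of these two sets. Hence $\rho(|\Lambda'|)<1$ for every $K$.

If $\mathcal H=\Go$, take $v=(y,1)$. The return weight is $K\,t(P_1)t(P_2)<0$. If $\mathcal G=\Go$, take $v=(x,1)$. The return weight is $K\,t^\circ(P_1)t(P_2)$ plus a term independent of $K$, so it is negative for large $K$.
\end{proof}

\begin{lemma}[A critical complex pair]\label{lem:pair}
Under the hypotheses of Lemma~\ref{lem:return}, there are diagonal matrices $E$ and $D$, with $D$ positive on the diagonal, such that
\[
L=E+\bA+\bB D
\]
has simple eigenvalues $\pm i\omega\ne0$ and all its other eigenvalues have negative real part.
\end{lemma}

\begin{proof}
For $w\ne v$ set $E_w=-1/h_w$ and $D_w=k_w/h_w$. With $H=\diag(\mathbf h)'$ we have $sI-L'=(I+sH-\Lambda')H^{-1}$, which is invertible for $s\ge0$. By the Schur complement formula, $s\ge0$ is an eigenvalue of $L$ exactly when
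\[
E_v=\Theta(s):=s-R_a(s)-D_vR_o(s).
\]
Here $R_o(s)=L_{v\bullet}(sI-L')^{-1}\bB_{\bullet v}$, and $R_a$ is defined likewise with $\bA_{\bullet v}$. Both tend to zero as $s\to\infty$.

Since $L_{v\bullet}=\Lambda_{v\bullet}H^{-1}$, \eqref{eq:return} gives $R_o(0)<0$. Thus $R_o(s_0)>R_o(0)$ for some $s_0>0$. Choose $D_v>0$ so large that $\Theta(s_0)<\Theta(0)$. Then $\Theta$ attains its minimum over $[0,\infty)$ at some $s_1>0$.

For $E_v=\Theta(s_1)$, the number $s_1$ is an eigenvalue. For slightly smaller $E_v$, there is still an eigenvalue of positive real part near $s_1$, but there is no real eigenvalue $s\ge0$. All leading eigenvalues are then non-real, and this property is open in $E$.

Let $\lambda_i$ be the eigenvalues of $L$. The discriminant of $\prod_{i\le j}(s-\lambda_i-\lambda_j)$ is a polynomial in $E$. It is not identically zero, by Gershgorin's theorem applied with $E$ a large multiple of $\diag(3,3^2,\dots)$. After a small change of $E$, the sums $\lambda_i+\lambda_j$, $i\le j$, are therefore distinct. The eigenvalues are then simple, and different conjugate pairs have different real parts. Subtracting a multiple of $I$ from $E$ moves the leading pair to the imaginary axis.
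\end{proof}

We can now prove the first main result.

\begin{theorem}[Classification]\label{thm:class}
Let $\Ga$ and $\Go$ be unweighted signed graphs, directed or undirected, each containing a cycle. Then $(\Ga,\Go)$ supports oscillations if and only if at least one of the two graphs contains a negative cycle.
\end{theorem}

\begin{proof}
\emph{Necessity.} This is the standard cascade argument \cite{AHS,Sontag}. Suppose that there is a stable limit cycle but no negative cycle. Group the variables into blocks, one for each pair of strongly connected components of $\Ga$ and $\Go$. Order the blocks so that none is influenced by a later one. Take the first block on which the periodic solution is nonconstant, and hold the earlier blocks at their constant values. This block obeys an autonomous system with an attracting nonconstant periodic orbit. Switching both components to nonnegative graphs makes that system cooperative. Cooperative systems have no such orbit \cite[Ch.~1, Thm.~2.2]{Smith}.

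\emph{Sufficiency.} Take $L$ from Lemma~\ref{lem:pair}. Let $\mathbf r,\mathbf l$ be right and left eigenvectors for $i\omega$, with $\mathbf l^T\mathbf r=1$. Put $\kappa_w=|r_w|^{-2}$ if $r_w\ne0$, and $\kappa_w=0$ otherwise. Consider
\begin{equation}\label{eq:cubic}
\dot\zeta_w=(L\zeta)_w+\mu\zeta_w-\kappa_w\zeta_w^3 .
\end{equation}
There are no quadratic terms, so the cubic coefficient of the Hopf normal form at $\mu=0$ is $-3\sum_w l_w\kappa_w|r_w|^2r_w=-3$. The bifurcation is supercritical \cite[Thm.~3.4.2]{GH}. Fix a small $\mu>0$ for which \eqref{eq:cubic} has a hyperbolic stable limit cycle in $\|\zeta\|_\infty<1/4$.

Number the nodes $w=1,\dots,N$ and set $Z^*_w=w$. The coordinates then occupy the disjoint intervals $I_w=[w-\frac14,w+\frac14]$. Choose a saturation $g$ that is affine with slope $D_w$ on each $I_w$. Choose a smooth, odd, compactly supported function $e$ that vanishes near $0$ and satisfies, on each $I_w$,
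\[
e(w+s)=-\big(\bA\Zz^*+\bB g(\Zz^*)\big)_w+(E_w+\mu)s-\kappa_ws^3 .
\]
In the coordinates $\zeta=\Zz-\Zz^*$, the vector field $e(\Zz)+\bA\Zz+\bB g(\Zz)$ equals \eqref{eq:cubic} on $\prod_wI_w$.

Let $S$ be a saturation that equals the identity on $[\frac12,N+1]$. For small $\eps>0$, the functions
\[
S_1=S+\eps e,\qquad S_2(s)=\eps\,g(s/\eps)
\]
are saturations. Take $d=u=\alpha=1$, $\beta=\gamma=\eps$ and $\delta=\eps^2$. On $\prod_wI_w$ the model becomes
\[
\eps^{-1}\dot\Zz=e(\Zz+\eps\bA\Zz)+\bA\Zz+\bB g(\Zz+\eps\bA\Zz).
\]
The right side tends to \eqref{eq:cubic} in $C^1$ as $\eps\to0$, so the limit cycle persists.
\end{proof}

For strongly connected graphs with at least two nodes each, structural balance of both graphs is thus the only graph property that excludes oscillations for all parameters and saturations. For undirected graphs we can also settle the cases in which one graph has no cycle.

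\begin{corollary}[Undirected pairs]\label{cor:undirected}
A pair of undirected, unweighted graphs supports oscillations if and only if both have an edge and at least one is not structurally balanced.
\end{corollary}

\begin{proof}
If both have an edge, apply Theorem~\ref{thm:class}. If $A_o=0$, we may replace $(S_2,\beta,\delta)$ by $(S_1,\alpha,\gamma)$ and apply Proposition~\ref{prop:conv} below. If $A_a=0$, each agent, with state $z$, has the Cohen--Grossberg function \cite{CG}
\[
\sum_j\int_0^{z_j}\!\big(d\,s-uS_1(\alpha s)\big)\beta S_2'(\beta s)\,\mathrm ds-\frac u2S_2(\beta z)^TA_oS_2(\beta z).
\]
Its time derivative is $-\sum_j\beta S_2'(\beta z_j)\dot z_j^2$, which excludes nonconstant periodic orbits.
\end{proof}

The saturations built in Theorem~\ref{thm:class} depend on the graphs, and they need not be concave on $(0,\infty)$. We do not claim that $\tanh$ suffices for every pair. The next section shows what happens when the saturations are prescribed.

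\section{Convergence and universality on undirected graphs}\label{sec:undirected}

Fix the saturations and the parameters $d,\gamma,\delta>0$ and $\alpha,\beta\ge0$. The same-topic and inter-topic \emph{responses} to social input are
\[
f(s)=S_1(\gamma s),\qquad g(s)=S_2(\delta s).
\]
The classical energy argument \cite{CG,Hopfield} applies when the two saturated terms are matched.

\begin{proposition}[Matched responses]\label{prop:conv}
Suppose that $g=cf$ for a constant $c$, and that $\alpha\delta=\beta\gamma$. Let both graphs be undirected, with $\Ga$ possibly weighted. Then, for every $u$, all trajectories of \eqref{eq:model} approach the set of equilibria.
\end{proposition}

\begin{proof}
Let $P=(\frac\alpha\gamma I+A_a)\otimes I$ and $C=I\otimes(I+cA_o)$. The model reads $\dot\Zz=-d\Zz+uCf(P\Zz)$. Thus $p=P\Zz$ satisfies $\dot p=-d\,p+uPCf(p)$, and $PC$ is symmetric. The function
\[
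V=d\sum_w\int_0^{p_w}sf'(s)\,\mathrm ds-\frac u2f(p)^TPCf(p)
\]
has $\dot V=-\sum_wf'(p_w)\dot p_w^2$. By LaSalle's principle, $p$ is constant along each orbit in an $\omega$-limit set. Such an orbit solves $\dot\Zz=-d\Zz+\text{const}$ and is bounded for all real $t$, so it is constant.
\end{proof}

For the unmatched case, let $f_\infty,g_\infty$ be the limits of $f,g$ at $+\infty$, and define
\begin{gather*}
M=f_\infty I+g_\infty A_o,\\
\Xi=\{\xi\in\{\pm1\}^{N_o}:\ \xi_j(M\xi)_j>0\text{ for all }j\}.
\end{gather*}
An agent whose inputs are fully saturated with signs $\xi$ settles at the beliefs $(u/d)M\xi$. The set $\Xi$ consists of the sign patterns that reproduce themselves in this way.

\begin{theorem}[Universality]\label{thm:univ}
Let $\Go$ be undirected with at least one edge. Let $X$ be a smooth vector field on a closed manifold, and let $\mathcal U$ be a $C^1$-open neighborhood of $X$.

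1) If $f$ and $g$ are not proportional, then there are $u>0$ and an undirected, unweighted graph $\Ga$, with $A_a$ eventually positive, for which \eqref{eq:model} realizes $(X,\mathcal U)$.

2) If $\alpha\delta\ne\beta\gamma$ and $M$ is invertible, then for every sufficiently small $u>0$ there is an undirected, weighted graph $\Ga$, with $A_a$ eventually positive, for which \eqref{eq:model} realizes $(X,\mathcal U)$.

3) In either case, suppose in addition that $\Go$ has a negative cycle and that the vectors $M\xi$, $\xi\in\Xi$, span $\R^{N_o}$. Then all edges of $\Ga$ can be taken positive.
\end{theorem}

The proof rests on the following mechanism. An agent that is saturated on all topics but one listens only to that topic, while its response spreads to the adjacent topics. If the responses are unmatched, two such agents can spread a signal in different proportions. A third agent, listening to an adjacent topic and joined to both by reciprocal edges, can then read their slow collective mode without driving it, or drive it without reading it. The undirected graph acts as a directed one.

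\begin{corollary}[Exact convergence criterion]\label{cor:exact}
Fix the saturations and the gains, with $\gamma,\delta>0$. Consider all $u>0$ and all undirected pairs, with $\Ga$ possibly weighted. Trajectories always approach the set of equilibria if and only if $f,g$ are proportional and $\alpha\delta=\beta\gamma$. Otherwise, some of these systems have any prescribed finite number of coexisting stable limit cycles, and some have chaotic attractors.
\end{corollary}

\begin{proof}
Sufficiency is Proposition~\ref{prop:conv}. If $f_\infty\ne g_\infty$, then $M$ is invertible for two topics joined by an edge. If $f_\infty=g_\infty$, it is invertible for a path on three topics. So Theorem~\ref{thm:univ} applies whenever the condition fails. Take $X$ to be a nonvanishing field on a disjoint union of circles, or a transitive Anosov field. Both are structurally stable \cite{KH}.
\end{proof}

The attractors in Theorem~\ref{thm:univ} are local, and the proof gives no bound on the number of agents. By Proposition~\ref{prop:persist}, they survive small heterogeneities and small biases.

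\section{Examples}\label{sec:ex}

\subsection{The smallest undirected oscillators}

Take two agents joined by a positive undirected edge, and three mutually opposed topics, so that $A_o=I-\mathbf 1\mathbf 1^T$. This pair supports oscillations by Corollary~\ref{cor:undirected}. So do three mutually antagonistic agents with two aligned topics. By the same corollary, no undirected pair with fewer than six beliefs does.

\subsection{Chaos on graphs that exclude a Hopf bifurcation}

The multi-topic simulations in \cite{BFLosc} use $S_1(s)=\tanh s$, $S_2(s)=\frac12\tanh 2s$, $d=1$, $\alpha=\gamma=0.1$ and $\beta=\delta=0.25$. The responses $\tanh(0.1s)$ and $\frac12\tanh(0.5s)$ are not proportional. Let $\Go$ be a positive triangle. Theorem~\ref{thm:univ} gives stable limit cycles and chaotic attractors for pairs in which both graphs are undirected and eventually positive. These pairs satisfy both conditions of \cite[Sec.~V]{BFLosc} that exclude a Hopf bifurcation from indecision, so neither condition extends to the global dynamics. For these saturations, the criterion of Corollary~\ref{cor:exact} reads $\alpha=2\beta$ and $\gamma=2\delta$.

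\subsection{Universality without antagonistic agents}

Let $S_1=S_2=\tanh$, let $\gamma\ne\delta$ be positive, and take three mutually opposed topics. Then $M=2I-\mathbf 1\mathbf 1^T$ maps $(1,1,-1)$ to $(1,1,-3)$. The permutations of the latter vector span $\R^3$, so statement 3) applies. Identical, purely cooperative agents on undirected, unweighted graphs therefore realize every $(X,\mathcal U)$.

\section*{Appendix: proof of Theorem \ref{thm:univ}}

Write $B=A_o$. Put $x_i=(d/u)\Zz_i$ and measure time in units of $1/d$. Then \eqref{eq:model} becomes $\dot x_i=-x_i+F(x_i,\sum_k\hat A_{ik}x_k)$, where
\begin{gather*}
F(x,y)=f(\ha x+y)+B\,g(\hb x+y),\\
\hat A=\frac udA_a,\qquad \ha=\frac{u\alpha}{d\gamma},\qquad \hb=\frac{u\beta}{d\delta}.
\end{gather*}
For statement 2), fix $u$ so small that
\begin{equation}\label{eq:small}
\ha\|f'\|_\infty+\hb\|B\|\,\|g'\|_\infty\le\tfrac14 ,
\end{equation}
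and note that $\ha\ne\hb$. For statement 1), set $\ha=\hb=0$ until Step 6.

We first work with \emph{class models}
\begin{equation}\label{eq:class}
\dot x_c=-x_c+F\Big(x_c,\ \theta_c+\sum_{c'}W_{cc'}m_{c'}x_{c'}\Big).
\end{equation}
A class model has finitely many classes $c$, with masses $m_c>0$, biases $\theta_c\in\R^{N_o}$, and a symmetric weight matrix $W$ whose diagonal may be nonzero. We also allow bias entries $\pm\infty$, which replace the corresponding values of $f,g$ by their limits. Models with large finite biases converge to these in $C^1$ on compact sets.

Call a realization \emph{slow} if its tangential rate satisfies $\nu<\frac12$. We use two facts repeatedly.
\begin{itemize}
\item[(a)] Slow realization is a $C^1$-open condition.
\item[(b)] Suppose a system slowly realizes $(X,\mathcal U)$ on an invariant submanifold whose normal directions contract at a rate of at least $\frac12$. Then the full system slowly realizes $(X,\mathcal U)$.
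\end{itemize}
Fact (a) follows from Proposition~\ref{prop:persist}. Fact (b) holds because the linearized flow normal to $\Sigma$ is block triangular, and both diagonal blocks contract at rates greater than $\nu$.

Label the topics so that $1$ and $2$ are adjacent. For statement 3), also let topic $1$ lie on a negative cycle.

\subsection*{Step 1: Listeners}

Let $j$ be a topic that has a neighbor. For $l\ne j$, put $\xi_l=B_{jl}$ if $B_{jl}\ne0$, and $\xi_l=1$ otherwise. A \emph{$j$-listener} is a class with bias $\xi_l\infty$ on each topic $l\ne j$. If $s$ is its total input on topic $j$, including the bias, it obeys
\begin{equation}\label{eq:listener}
\dot x=-x+x^0+f(\ha x_j+s)\,\ee_j+g(\hb x_j+s)\,B\ee_j .
\end{equation}
Here $x^0=\sum_{l\ne j}\xi_lM\ee_l$, so $x^0_j>0$.

By \eqref{eq:small}, for constant $s$ there is a unique equilibrium. It is exponentially stable, depends smoothly on $s$, and equals $x^0+\Phi(s)\ee_j+\Psi(s)B\ee_j$, where
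\[
\Phi=f\big(s+\ha(x^0_j+\Phi)\big),\qquad \Psi=g\big(s+\hb(x^0_j+\Phi)\big).
\]
Both $\Phi'$ and $\Psi'$ are positive.

\begin{alemma}\label{lem:ratio}
The ratio $\kappa(s)=\Psi'(s)/\Phi'(s)$ is not constant.
\end{alemma}

\begin{proof}
Otherwise $\Psi=\kappa\Phi+\kappa_0$, and letting $s\to\pm\infty$ gives $\kappa_0=0$. At $s=-\ha x_j^0$ we have $\Phi=0$. Hence $g((\hb-\ha)x^0_j)=0$, so $\ha=\hb$. The arguments of $f$ and $g$ then coincide and range over $\R$, so $g=\kappa f$. This contradicts the hypotheses of both statements 1) and 2).
\end{proof}

Linearizing \eqref{eq:listener} at its equilibrium gives the transfer function $\phi(\lambda)\ee_j+\psi(\lambda)B\ee_j$ from $s$ to $x$, where
\[
\phi(\lambda)=\frac{f'}{\lambda+1-\ha f'},\qquad \psi(\lambda)=\frac{g'\,(1+\hb\phi(\lambda))}{\lambda+1}.
\]
Thus $\phi(0)=\Phi'$ and $\psi(0)=\Psi'$. Both $\phi$ and $\psi$ have negative derivative at $0$. Both have strictly smaller modulus at every $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$ than at $0$.

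\subsection*{Step 2: Registers}

\begin{alemma}\label{lem:register}
There is a class model, called a \emph{register}, that consists of listeners of mass $1$ joined by nonnegative weights and has the following properties.

1) At some equilibrium $\bar x$, its Jacobian $J$ has a simple zero eigenvalue, and all its other eigenvalues have negative real part.

2) Let $\mathbf v,\mathbf w$ be right and left null vectors of $J$ with $\mathbf w^T\mathbf v=1$. Let $G_i$ be the derivative of the vector field with respect to the input of listener $i$. There is a set of $1$-listeners $i$, called \emph{ports}, for which the vectors
\begin{equation}\label{eq:ports}
\big(v_{i2},\ \mathbf w^TG_i\big)
\end{equation}
span $\R^2$.

3) If topic $1$ lies on a negative cycle, the register can be chosen so that every vector in $\R^2$ is a nonnegative combination of the vectors \eqref{eq:ports}.
\end{alemma}

\begin{proof}
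By Lemma~\ref{lem:ratio}, there are inputs $s_{\rm I},s_{\rm II}$ at which a $1$-listener has different ratios $\kappa_{\rm I},\kappa_{\rm II}$. The register is a path of listeners $i=1,\dots,r$, with topics $j_i$ and a common edge weight $w>0$. Its finite biases are chosen to give prescribed inputs at equilibrium.

In general, take $r=2$, topics $(1,1)$ and inputs $(s_{\rm I},s_{\rm II})$. For part 3), take
\[
\text{topics }(1,1,j_3,\dots,j_{r-2},1,1),
\]
where $1,j_3,\dots,j_{r-2},1$ is a negative cycle, and inputs $(s_{\rm I},s_{\rm II},0,\dots,0,s_{\rm II},s_{\rm I})$. The ports are the first two and the last two listeners.

Write $J=J_0+wGH$. Here $J_0$ is the Hurwitz Jacobian of the uncoupled listeners, $G$ has columns $G_i$, and $(H\zeta)_i=\sum_{k=i\pm1}\zeta_{kj_i}$. Let $T(\lambda)=H(\lambda I-J_0)^{-1}G$, so that
\[
\det(\lambda I-J)=\det(\lambda I-J_0)\det(I-wT(\lambda)).
\]
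The nonzero entries of $T$ have $k=i\pm1$. They are $T_{ik}=\phi_k$ if $j_i=j_k$, and $T_{ik}=B_{j_ij_k}\psi_k$ otherwise.

Switching along the path makes $T(0)$ nonnegative and irreducible. Set $w=1/\rho(T(0))$. For $\lambda\ne0$ with $\operatorname{Re}\lambda\ge0$, Step 1 and the Perron--Frobenius theorem give $\rho(wT(\lambda))<1$. At $\lambda=0$, the eigenvalue $1$ of $wT(\lambda)$ is simple, and its derivative in $\lambda$ is negative. So $0$ is a simple root of the determinant, which proves 1).

From now on evaluate $T,\phi_i,\psi_i$ at $0$. Let $\eta=wT\eta$ with $\eta_1>0$. Then $\eta_2>0$. In the longer register $\eta_{r-1},\eta_r<0$, because the cycle is negative.

Put $\omega_i=\phi_i$ at the ports, and $\omega_i=\psi_i/\kappa_{\rm II}$ for $2\le i\le r-1$. The two definitions agree where both apply, and $\diag(\omega)T$ is symmetric. Hence $\ell_i=\omega_i\eta_i$ satisfies $\ell^T=w\ell^TT$. The null vectors of $J$ are
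\[
\mathbf v=-J_0^{-1}G\eta,\qquad \mathbf w^T=-\tau w\,\ell^THJ_0^{-1},
\]
where $\tau\ne0$ is a normalizing constant. At a port,
\[
v_{i2}=B_{21}\psi_i\eta_i=B_{21}\kappa_i\ell_i,\qquad \mathbf w^TG_i=\tau\ell_i .
\]
The first two ports therefore give positive multiples of the independent vectors $(B_{21}\kappa_{\rm I},\tau)$ and $(B_{21}\kappa_{\rm II},\tau)$. In the longer register, the last two ports give negative multiples of the same vectors. This proves 2) and 3).
\end{proof}

\subsection*{Step 3: Realization with biases}

Embed the manifold $\mathcal M$ of $X$ in some $\R^n$, with nearest-point projection $\pi$. For large $C$, the field $X(\pi\chi)-C(\chi-\pi\chi)$, cut off outside a tubular neighborhood, has $\mathcal M$ as a normally attracting manifold.

Let $\varsigma(s)=x_1^0+B_{12}\Psi(s)$ be the equilibrium belief of a $2$-listener on topic $1$. It is smooth, bounded and nonconstant. By Propositions~\ref{prop:persist} and~\ref{prop:approx}, some finite sum
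\begin{equation}\label{eq:target}
\dot\chi=\sum_h\mathbf b_h\,\varsigma(\mathbf a_h^T\chi+\vartheta_h)
\end{equation}
realizes $(X,\mathcal U)$.

Take $n$ registers, indexed by $k$, and one $2$-listener for each $h$. By Lemma~\ref{lem:register}, there are numbers $t_{hki}$, with $i$ running over the ports, such that
\[
\sum_it_{hki}\big(v_{i2},\ \mathbf w^TG_i\big)=(a_{hk},\,b_{hk}).
\]
For statement 3), choose them nonnegative.

Give listener $h$ the mass $\eps/K^2$, and join it to port $i$ of register $k$ with weight $Kt_{hki}$. Choose its finite bias so that its input is $\vartheta_h$ when all registers are at $\bar x$. Write the state of register $k$ as $\bar x+\zeta_k/K$. As $K\to\infty$, the system in the variables $(\zeta_k,x_h)$ converges in $C^1$ on compact sets to
\begin{equation}\label{eq:limit}
\dot\zeta_k=J\zeta_k+\eps\sum_{h,i}t_{hki}\,G_i\,x_{h1},
\end{equation}
together with \eqref{eq:listener} for each $x_h$, with input
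\[
s_h=\vartheta_h+\sum_{k,i}t_{hki}(\zeta_k)_{i2}.
\]

In this limit, $\chi_k=\mathbf w^T\zeta_k$ satisfies $\dot\chi=\eps\sum_h\mathbf b_hx_{h1}$. For $\eps=0$ and fixed $\chi$, the remaining variables have an equilibrium at which
\[
\zeta_k=\chi_k\mathbf v,\qquad x_{h1}=\varsigma(\mathbf a_h^T\chi+\vartheta_h).
\]
Its Jacobian is block triangular and Hurwitz. Apply Proposition~\ref{prop:slow} on a large ball. The reduced field, divided by $\eps$, tends to \eqref{eq:target} in $C^1$. The rates within the slow manifold are of order $\eps$, while the rate of attraction to it is independent of $\eps$. So the limit system slowly realizes $(X,\mathcal U)$ for small $\eps$.

Fix such an $\eps$, then a large $K$, and then large finite values for the infinite biases. By (a), we have a class model with finite biases that slowly realizes $(X,\mathcal U)$.

\subsection*{Step 4: Removing the biases}

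Let $U$ be the range of the symmetric matrix $M$. The diagonal of $M$ is positive, so almost every vector in $U$ has no zero entry.

\emph{Moving the biases into $U$.} This is needed only if $M$ is singular, which excludes statements 2) and 3). Then $\ha=\hb=0$, and $F$ depends only on $y$:
\[
F(y)=\frac{1}{g_\infty}Mg(y)+\Delta(y),\qquad \Delta=f-\frac{f_\infty}{g_\infty}\,g .
\]
The function $\Delta$ tends to zero at $\pm\infty$, and $\Delta(p)\ne0$ for some $p$.

Fix $\mathbf n\in U$ with no zero entry, a topic $j$, and a large $R$. Put $y_j=p$ and $t=(p+R\Delta(p))/n_j$, so that $|t|$ is of order $R$. For $l\ne j$, the intermediate value theorem gives $y_l$ between $tn_l/2$ and $2tn_l$ with $y_l+R\Delta(y_l)=tn_l$. Then $\theta^j:=y+RF(y)$ lies in $U$.

The single class $\dot x=-x+F(\theta^j-Rx)$ has the equilibrium $\bar x^j=F(y)$. Since $sf'(s)$ and $sg'(s)$ tend to zero, its Jacobian there is
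\[
-I-R\big(f'(p)\ee_j+g'(p)B\ee_j\big)\ee_j^T+o(1).
\]
Apart from the $o(1)$ term, this matrix is diagonal in a basis independent of $R$, with diagonal entries at most $-1$. Moreover, $\bar x^j=\Delta(p)\ee_j+o(1)$ modulo $U$. Fix $R$ so large that these equilibria attract at rates above $\frac12$ and, together with $U$, span $\R^{N_o}$.

Write each existing bias as $\theta_c=\theta_c'+\sum_jC_{cj}\bar x^j$ with $\theta'_c\in U$, and replace it by $\theta_c'$. For each topic $j$, add a class with bias $\theta^j$, mass $K'$ and self-weight $-R/K'$. Join it to class $c$ with weight $C_{cj}/K'$. As $K'\to\infty$, the influence of the old classes on the new ones vanishes. In the limit, the set on which the new classes equal $\bar x^j$ is invariant and carries the old model. By (a) and (b), slow realization holds for large $K'$.

\emph{Generating biases in $U$.} We construct finitely many \emph{anchor} classes $e$, with masses $m_e$, symmetric weights $W^0$, and vectors $y_e$ having no zero entry. We require that the states $\bar x_e=M\sign(y_e)$ span $U$ and satisfy
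\begin{equation}\label{eq:anchor}
\sum_{e'}W^0_{ee'}m_{e'}\bar x_{e'}=y_e .
\end{equation}

For statement 3), use one class of mass $1$ for each $\xi\in\Xi$, with $y_e=M\xi$ and $W^0=I$. Because $\Xi=-\Xi$, every vector is a nonnegative combination of the $\bar x_e$.

Otherwise, let $y$ be random in $U$ with density proportional to $e^{-\|y\|_1}$, and let $\Pi$ be the orthogonal projection onto $U$. The gradient of $\|y\|_1$ within $U$ is $\Pi\sign(y)$ almost everywhere. Integration by parts gives $\mathbb E[\Pi\sign(y)y^T]=\Pi$, and hence $\mathbb E[M\sign(y)y^T]=M$. In finite dimensions, a mean lies in the convex hull of any set that almost surely contains the values. So there are finitely many $y_e\in U$ with no zero entry, and $m_e>0$, such that
\[
\sum_em_e\,\bar x_e\,y_e^T=M .
\]
The $\bar x_e$ therefore span $U$. Equation \eqref{eq:anchor} holds with $W^0_{ee'}=y_e^TM^+y_{e'}$, where $M^+$ is the pseudoinverse of $M$.

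Now write each bias as $\theta_c=\sum_eW_{ce}m_e\bar x_e$, with $W_{ce}\ge0$ for statement 3). Delete the biases, join $c$ to $e$ with weight $W_{ce}$, and join the anchors to each other with weights $R'W^0$. When the anchors are near $\bar x_e$ and the other states are bounded, the inputs of anchor $e$ have size of order $R'$ and the signs of $y_e$. Since $sf'(s),sg'(s)\to0$, the anchor equations converge in $C^1$ to $\dot x_e=-x_e+\bar x_e$ as $R'\to\infty$. By (a) and (b), a class model without biases slowly realizes $(X,\mathcal U)$.

\subsection*{Step 5: A positive dominant eigenvector}

Let $\xi$ maximize $\xi^TB\xi$ over $\{\pm1\}^{N_o}$. Then $\xi_j(B\xi)_j\ge0$ for all $j$, so $\xi\in\Xi$. Add a class $0$ of mass $1$ and self-weight $R_0$, joined to every other class with weight $\eps_0>0$. As $(\eps_0,R_0)\to(0,\infty)$, the system near $x_0=M\xi$ converges in $C^1$ to the product of the old model with $\dot x_0=-x_0+M\xi$. So slow realization holds for a fixed small $\eps_0$ and all large $R_0$.

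The matrix $Q=W\diag(m)$ now has one eigenvalue $R_0+O(1)$, and its other eigenvalues are $O(1)$. Normalize the corresponding eigenvector to equal $1$ at class $0$. Its other entries are $\eps_0/R_0+O(R_0^{-2})$, so it is positive for large $R_0$.

All these properties are open, so we may make the masses rational. Multiplying the masses and dividing $W$ by a common factor then makes the masses integers. For statement 3), every weight introduced so far is nonnegative.

\subsection*{Step 6: From classes to graphs}

For large primes $q$, we replace each class by a set of agents and build a symmetric matrix $\hat A$ with zero diagonal and two properties:
\begin{itemize}
\item[(i)] $\hat A$ preserves the space of vectors that are constant on each class, and acts on it by a matrix that tends to $Q$;
\item[(ii)] the norm of $\hat A$ on the orthogonal complement tends to zero.
\end{itemize}

For statement 2), give class $c$ a total of $qm_c$ agents. Set $\hat A_{ik}=W_{cc'}/q$ for distinct agents $i$ in $c$ and $k$ in $c'$. Both properties are immediate, and we put $A_a=(d/u)\hat A$.

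For statement 1), we use the standard point--line incidence matrices of a finite plane. For $t\in\mathbb F_q$, let $H_t$ be the symmetric $0$--$1$ matrix indexed by $\mathbb F_q^2$ whose entry at $(a,b),(a',b')$ is $1$ when $b+b'=aa'+t$. These matrices have disjoint supports and row sums $q$. Counting common neighbors gives
\[
H_t^2=qI+\mathbf 1\mathbf 1^T-I_q\otimes\mathbf 1_q\mathbf 1_q^T ,
\]
and hence $\|H_t-q^{-1}\mathbf 1\mathbf 1^T\|\le\sqrt q$.

Let $\bar w=\max|W_{cc'}|$ and $u=d\bar w/q^3$. Choose sets $\mathcal T_{cc'}=\mathcal T_{c'c}\subseteq\mathbb F_q$ of size $\lfloor q|W_{cc'}|/\bar w\rfloor$. The agents of class $c$ are $\{1,\dots,qm_c\}\times\mathbb F_q^2$. The $(c,c')$ block of $A_a$ is
\[
\sign(W_{cc'})\;O_{cc'}\otimes\sum_{t\in\mathcal T_{cc'}}H_t ,
\]
where $O_{cc'}$ is the $qm_c\times qm_{c'}$ matrix of ones, with its diagonal set to zero when $c=c'$.

This graph is undirected and unweighted, and it has no self-loops. Each block has constant row sums $(W_{cc'}m_{c'}+o(1))q^3/\bar w$, which gives (i). Each block differs from a constant matrix by $O(q^{5/2})$ in norm, which gives (ii). The actual values of $\ha,\hb$ tend to zero with $u$.

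In both cases, (i) shows that the subspace on which the agents of each class agree is invariant. The dynamics on it converge to the class model in $C^1$ on compact sets. By (a), they slowly realize $(X,\mathcal U)$ for large $q$.

Along this subspace, the derivatives of $F$ are constant on classes. The linearized flow therefore also preserves the orthogonal complement. By (ii) and \eqref{eq:small}, it contracts there at a rate of at least
\[
1-\ha\|f'\|_\infty-\hb\|B\|\,\|g'\|_\infty-o(1)>\tfrac12 .
\]
By (b), the full system \eqref{eq:model} realizes $(X,\mathcal U)$.

Finally, (i), (ii) and Step 5 show that $A_a$ has a simple positive eigenvalue that exceeds all others in modulus and has a positive eigenvector. So $A_a$ is eventually positive. Its edges have the signs of the entries of $W$, which proves statement 3). \hfill$\blacksquare$

\end{document}
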